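\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{M-estimators for Convex Regression:\\ Bias, Influence and Breakdown in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study M-estimators, with a bounded monotone score, of a convex regression function of $d$ variables. The design density is bounded away from zero and infinity on a bounded convex set, and the errors have a positive, continuous, symmetric unimodal density. A fraction $\varepsilon$ of outliers may be placed anywhere over that set. We prove that the integrated bias, measured on the bounded scale of the score, is of order $\varepsilon$ uniformly over all convex trends. For a uniform design the bound is $(2d+1)\varepsilon/(1-\varepsilon)$, and the constant is optimal within a factor $1.39$. The proof rests on an inequality for Monge--Amp\`ere measures. The same method shows that the least squares projection onto convex functions, under Lebesgue measure, is a near-best approximation in every $L^p$. We also obtain the influence function at points of positive curvature, the exact breakdown point for uniform designs, and a finite sample bound for bounded fits on polytopes, which has the minimax order for Gaussian errors and $d\le3$.
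\end{abstract}

\section{Introduction}

Let $(t_1,x_1),\ldots,(t_n,x_n)$ be independent observations from the model
\begin{equation}
x_j=\mu(t_j)+u_j, \label{model}
\end{equation}
where $t_j$ has distribution $H$ on a bounded open convex set $K\subset\mathbb R^d$, and the error $u_j$ is independent of $t_j$ with a symmetric distribution $G$. In \emph{convex regression} the trend $\mu$ is only known to be convex. The classical estimator is least squares, which goes back to Hildreth (1954). For $d\ge2$ its consistency was proved by Seijo and Sen (2011), and its rates were studied by Han and Wellner (2016) and Kur, Gao, Guntuboyina and Sen (2024). To limit the effect of outliers one may minimize instead
\begin{equation}
\sum_{j=1}^n\rho\big(x_j-f(t_j)\big) \label{crit}
\end{equation}
over convex $f$, where $\rho$ satisfies the following condition.

\begin{description}
\item[A1] $\rho$ is convex and even, $\rho(0)=0$, and $\rho(x)/|x|\to1$ as $|x|\to\infty$. Its right derivative is denoted by $\psi$.
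\end{description}

This covers the absolute value and, after normalization, Huber's functions. The scale is fixed and absorbed in $\rho$. For the absolute value and uncontaminated data, see Luo and Lim (2016) and Blanchet, Glynn, Yan and Zhou (2019). Our question is how much protection (\ref{crit}) gives against outliers.

\'Alvarez and Yohai (2012) asked this for a non-decreasing trend on the line. They bounded the breakdown point and found that a mass $\varepsilon$ at $(t_0,x_0)$ causes a bias $b$ of order $\varepsilon^{1/2}$ at $t_0$. With $h=H'$, their formula can be rearranged as
\[
h(t_0)\,\mathrm E\psi'(u)\,\frac{b^2}{2\mu'(t_0)}\sim\varepsilon\,|\psi(x_0-\mu(t_0))| .
\]
Now $b^2/(2\mu'(t_0))$ is the area of the triangle between the trend and the fit. So the bias is linear in $\varepsilon$ when it is measured by area. For isotonic regression there is a simple reason, which applies to any contamination. If $T$ is the fit, the pointwise median of $T-s$, $\mu$ and $T+s$ is again monotone. It moves towards $\mu$ everywhere, and it changes the loss of each outlier by at most $s$. Arguments of this kind are standard for classes closed under maxima and minima; see Robertson, Wright and Dykstra (1988), and Section 7.1 of arXiv:2612.35456 for Lipschitz functions.

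Convex functions are not closed under minima, and one outlier can act as a lever on a large part of the fit. The usual comparison of $T$ with $\mu$ gives only an error of order $\varepsilon^{1/2}$ in $L^2$, even for bounded fits. An error of order $\varepsilon$ in total variation is attained by minimum distance and testing procedures (Donoho and Liu, 1988; Chen, Gao and Ren, 2016), but these are not convex programs. For least squares with $d=1$ there are stability results of D\"umbgen, Rufibach and Wellner (2007) and Wang and Shen (2013). These use the piecewise linear form of the fit. In two dimensions, least squares projections onto linear splines are not uniformly bounded in the supremum norm (Oswald, 2008). We know of no earlier bias bound of order $\varepsilon$ for (\ref{crit}) when $d\ge2$, nor of a corresponding $L^p$ bound for convex least squares with $p\ne2$.

In this paper we prove that the area law holds for convex regression in every dimension, with a constant that grows linearly in $d$. No smoothness or curvature of the trend is needed. The main step is geometric: when a convex function is raised slightly where it lies below another one, and convexity is then restored, at least a fraction $1/(d+1)$ of the raise survives.

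The rest of the paper is arranged as follows. Section \ref{sec:def} defines the estimating functional. Section \ref{sec:bias} gives the main inequality and the optimality property that follows from it. Section \ref{sec:unif} treats outliers in the responses only, and least squares. Sections \ref{sec:IF} and \ref{sec:BP} give the influence function and the breakdown point. Section \ref{sec:fs} deals with finite samples. All proofs are in the Appendix, Section \ref{sec:app}.

\section{Convex M-Estimators}\label{sec:def}

We make the following assumptions.

\begin{description}
\item[A2] $G$ has a density $g$ which is even, continuous, positive, and non-increasing on $[0,\infty)$.
\item[A3] $H$ has a density $h$ with $0<\inf_Kh\le\sup_Kh<\infty$.
\end{description}

Put
\[
D=(d+1)\frac{\sup_Kh}{\inf_Kh},\qquad \Psi(a)=\mathrm E\,\psi(u+a),\qquad R(a)=\mathrm E[\rho(u-a)-\rho(u)] .
\]
Then $R'=\Psi$, the function $\Psi$ is odd, and $\Psi(\infty)=1$. The derivative $\Psi'(a)=\int g(a-v)\,d\psi(v)$ is continuous, positive and bounded. Hence $|\Psi(a)|$ lies between two positive multiples of $\min(|a|,1)$. For $\rho(x)=|x|$ we have $\Psi=2G-1$.

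Let $\mathcal C$ be the class of Lebesgue integrable convex functions on $K$, and let $\Lambda_\mu$ be the law of $(t,x)$ under (\ref{model}). Throughout, $\mu\in\mathcal C$ and
\[
\eta=\frac{\varepsilon}{1-\varepsilon}.
\]
The contamination neighborhood of Huber (1964) is
\[
\mathcal V_\varepsilon(\mu)=\{(1-\varepsilon)\Lambda_\mu+\varepsilon Q:\ Q\text{ is a distribution on }K\times\mathbb R\}.
\]
We call $T\in\mathcal C$ an \emph{M-fit} to a distribution $\Lambda$ if
\begin{equation}
\int\big[\rho(x-f(t))-\rho(x-T(t))\big]\,d\Lambda\ge0 \label{fit}
\end{equation}
for every $f\in\mathcal C$ with $\int|f-T|\,d\Lambda<\infty$. When $\Lambda$ is the empirical distribution, the M-fits are the minimizers of (\ref{crit}). Our bounds hold for all M-fits, so uniqueness is not needed.

Suppose that $\int|x-\mu(t)|\,dQ<\infty$. Then every minimizer over $\mathcal C$ of
\begin{equation}
J(f)=\int R(f-\mu)\,dH+\eta\int\rho(x-f(t))\,dQ \label{J}
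\end{equation}
is an M-fit, and the converse holds when $Q$ is a point mass. A minimizer exists. Indeed, a minimizing sequence is bounded in $L^1$, so it has a locally uniformly convergent subsequence, and Fatou's lemma applies.

\section{Maximum Bias}\label{sec:bias}

The following theorem is the main result.

\begin{theorem}\label{main}
Assume A1--A3. For every $\mu\in\mathcal C$, every $\Lambda\in\mathcal V_\varepsilon(\mu)$ and every M-fit $T$ to $\Lambda$,
\begin{equation}
\int\Psi(\mu-T)_+\,dH\le D\eta,\qquad \int\Psi(T-\mu)_+\,dH\le(D-1)\eta . \label{two}
\end{equation}
In particular, when $H$ is uniform,
\begin{equation}
\int|\Psi(T-\mu)|\,dH\le(2d+1)\frac{\varepsilon}{1-\varepsilon}. \label{area}
\end{equation}
Whatever $K$, $\mu$, $\rho$ and $G$ are, (\ref{area}) fails for some $\varepsilon$ and $\Lambda$ if $2d+1$ is replaced by a number smaller than $(2^{1/(d+1)}-1)^{-1}$.
\end{theorem}

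Since $1/(e^z-1)\ge1/z-1/2$ for $z>0$, the last number is at least $(2d+1)/(2\log2)$. So the constant in (\ref{area}) is optimal within a factor $1.39$ in every dimension.

Theorem \ref{main} also controls the bias in any other loss. Say that $\mu$ and $\nu$ are \emph{confusable at level} $\varepsilon$ if $\mathcal V_\varepsilon(\mu)$ and $\mathcal V_\varepsilon(\nu)$ intersect. Let $\Delta$ be a pseudometric on $\mathcal C$, for instance $|\mu(t_0)-\nu(t_0)|$ or the supremum distance on a compact subset of $K$. Define
\[
\omega(\varepsilon,\mu)=\sup\{\Delta(\mu,\nu):\ \nu\in\mathcal C\text{ is confusable with }\mu\text{ at level }\varepsilon\}.
\]
If $\mu$ and $\nu$ are confusable, every estimating functional has maximum bias at least $\Delta(\mu,\nu)/2$ at one of them. For this reason $\omega$ is the usual benchmark for bias (Donoho and Liu, 1988; He and Simpson, 1993). Put
\[
\gamma=\sup_{a>0}\frac{2G(a/2)-1}{\Psi(a)} .
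\]
This number is finite, and it equals $1$ for $\rho(x)=|x|$.

\begin{theorem}\label{opt}
Assume A1--A3, and define $\varepsilon'$ by $\varepsilon'/(1-\varepsilon')=\gamma(2D-1)\eta$. Every M-fit $T$ to a distribution in $\mathcal V_\varepsilon(\mu)$ is confusable with $\mu$ at level $\varepsilon'$. Consequently, for every $\mu\in\mathcal C$ and every pseudometric $\Delta$,
\[
\Delta(T,\mu)\le\omega(\varepsilon',\mu).
\]
\end{theorem}

Thus the convex program (\ref{crit}) has the automatic robustness that Donoho and Liu proved for minimum distance functionals, up to a constant factor in the amount of contamination. It achieves this without using $\varepsilon$, $G$ or $H$.

\begin{remark}
If $K$ is a box, Theorem \ref{opt} and the inequalities of Theorem \ref{main} remain true when both $\mu$ and the fit are also required to be monotone, in prescribed directions, in some of the coordinates. After a change of sign this includes increasing concave regression. The additional argument is given at the end of Section \ref{pf1}.
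\end{remark}

\section{Uniform Bias and Least Squares}\label{sec:unif}

In Theorem \ref{main} the outliers may concentrate at one design point. Suppose instead that they affect only the responses, so that the $t$-marginal of $Q$ is $H$. Their values may still depend on $t$ in any way. The bias is then bounded on the whole of $K$.

\begin{theorem}\label{unif}
Assume A1 and A2. Let $H$ be uniform, let $Q$ have $t$-marginal $H$, and let $0<\varepsilon<1/2$. Define $a$ and $b$ by
\[
\Psi(a)=\eta,\qquad d\int_0^1\Psi\big((1-r)b-ra\big)\,r^{d-1}\,dr=\eta .
\]
Then every M-fit $T$ to $(1-\varepsilon)\Lambda_\mu+\varepsilon Q$ satisfies
\[
-a\le T(t)-\mu(t)\le b\qquad\text{for all }t\in K .
\]
Moreover $b/a\to2d+1$ as $\varepsilon\to0$.
\end{theorem}

Here $a$ is the maximum bias of the location M-estimator with the same $\psi$. Neither $a$ nor $b$ depends on $\mu$ or on $K$.

There is a parallel result for least squares. For $y\in L^2(K)$, let $\Pi y$ be the projection of $y$ onto the closed cone of convex functions in $L^2(K)$, with Lebesgue measure. It is the population version of convex least squares when the true regression function $y$ need not be convex.

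\begin{theorem}\label{ls}
For every $y\in L^2(K)$, every convex $\mu\in L^2(K)$ and every $1\le p\le\infty$,
\[
\|\Pi y-\mu\|_p\le4(d+1)\,\|y-\mu\|_p .
\]
For $p=1$ and $p=\infty$ the constant can be replaced by $2d+1$.
\end{theorem}

It follows that $\|y-\Pi y\|_p\le(4d+5)\inf_\mu\|y-\mu\|_p$, with the infimum over convex $\mu\in L^2(K)$. So one function is a near-best convex approximation of $y$ in all these norms at once.

\section{Influence Function}\label{sec:IF}

We now fix $t_0\in K$ and assume the following.

\begin{description}
\item[A4] $h$ is continuous at $t_0$, and $\mu(t)=\ell(t)+\frac12(t-t_0)^\top\Sigma(t-t_0)+o(|t-t_0|^2)$, where $\ell$ is affine and $\Sigma$ is positive definite.
\end{description}

Let $v_d$ be the volume of the unit ball of $\mathbb R^d$, and put
\[
c_d^+=\frac{d+2}{2^{(d+2)/2}\,v_d},\qquad
c_d^-=(d+1)(d+3)\Big(\frac{d+1}{d+3}\Big)^{(d+2)/2}c_d^+ .
\]

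\begin{theorem}\label{IF}
Assume A1--A4.

(i) As $\varepsilon\to0$, $|T(t_0)-\mu(t_0)|=O(\varepsilon^{2/(d+2)})$, uniformly over all M-fits $T$ to distributions in $\mathcal V_\varepsilon(\mu)$.

(ii) Let $T_\varepsilon$ be an M-fit to $(1-\varepsilon)\Lambda_\mu+\varepsilon\delta_{(t_0,x_0)}$. Suppose that $\psi$ is continuous at $x_0-\mu(t_0)$, with value $\psi_0\ne0$. Then $T_\varepsilon(t_0)-\mu(t_0)$ has the sign of $\psi_0$ for small $\varepsilon$, and
\begin{equation}
\lim_{\varepsilon\to0}\frac{|T_\varepsilon(t_0)-\mu(t_0)|^{(d+2)/2}}{\varepsilon}
=c_d^{\pm}\,\frac{|\psi_0|\sqrt{\det\Sigma}}{h(t_0)\Psi'(0)}, \label{IFeq}
\end{equation}
where $\pm$ is the sign of $\psi_0$.
\end{theorem}

Formula (\ref{IFeq}) corresponds to the influence function of \'Alvarez and Yohai, with the power $(d+2)/2$ in place of their square. Unlike theirs, it is not symmetric. A high outlier produces a flat facet in the fit, while a low outlier produces a cone. By (ii) and Theorem \ref{opt}, $\omega(\varepsilon,\mu)$ for the loss at $t_0$ is at least a constant times $\varepsilon^{2/(d+2)}$ for small $\varepsilon$. So the order in (i) is that of the benchmark.

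\section{Breakdown Point}\label{sec:BP}

Let $\varepsilon^*(t_0)$ be the infimum of those $\varepsilon$ for which $|T(t_0)|$ is unbounded over the M-fits to distributions in $\mathcal V_\varepsilon(\mu)$. Let $\alpha(t_0)$ be the halfspace depth of $t_0$, that is, the smallest $H$-probability of a closed halfspace containing $t_0$.

\begin{theorem}\label{BP}
Assume A1 and A2, and let $H$ be uniform. For every $\mu\in\mathcal C$ and $t_0\in K$,
\[
\varepsilon^*(t_0)=\min\left\{\frac{\alpha(t_0)}{1+\alpha(t_0)},\ 1-2^{-1/(d+1)}\right\}.
\]
\end{theorem}

For $K=(0,1)$ the first term is $\min\{t_0/(1+t_0),(1-t_0)/(2-t_0)\}$, which is the bound of \'Alvarez and Yohai for isotonic regression. The second term is the cost of leverage. It equals $0.293$ for $d=1$, behaves like $(\log2)/d$ for large $d$, and does not depend on the shape of $K$.

\section{Finite Samples}\label{sec:fs}

Suppose that $|\mu|\le B$ for a known $B$, and let $\mathcal C_B=\{f\in\mathcal C:|f|\le B\}$. After seeing the sample, an adversary replaces at most $\varepsilon n$ observations by arbitrary points of $K\times\mathbb R$. Let $\hat\mu_n$ be any minimizer of (\ref{crit}) over $\mathcal C_B$, computed from the altered sample. Put $\lambda=\min_{|a|\le2B}\Psi'(a)$ and
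\[
r_n=\begin{cases}n^{-2/(d+4)}&\text{if }d\le3,\\ n^{-1/4}(\log n)^{1/2}&\text{if }d=4,\\ n^{-1/d}&\text{if }d\ge5.\end{cases}
\]

\begin{theorem}\label{fs}
Assume A1--A3, and let $K$ be the interior of a convex polytope. There is a constant $C$, depending only on $K$, $B$, $\lambda$ and $\sup h$, with the following property. For $n\ge2$, $z\ge1$ and $\mu\in\mathcal C_B$, with probability at least $1-C/z$,
\[
\int|\hat\mu_n-\mu|\,dH\le z\,r_n+\frac{2(2D-1)}{\lambda}\,\varepsilon
\]
simultaneously for all $\varepsilon$ and all such replacements.
\end{theorem}

\begin{remark}
The term $r_n$ is the known rate of bounded convex least squares on clean data (Han and Wellner, 2016; Kur et al., 2024). For Gaussian errors and $d\le3$, the sum $r_n+\varepsilon$ has the minimax order. The lower bound $r_n$ is that of Stone (1982), applied to small $C^2$ perturbations of a quadratic. The lower bound $\varepsilon$ holds already for constant trends. We do not claim optimality of $r_n$ for $d\ge4$.
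\end{remark}

\section{Appendix}\label{sec:app}

\subsection{Three lemmas on convex functions}

We write $|E|$ for the Lebesgue measure of $E$. Integrals with no measure shown are Lebesgue integrals. We use three standard facts.

(F1) If $f$ is convex and finite on $K$, then $f^*(p)=\sup_{t\in K}\{p\cdot t-f(t)\}$ is finite and convex on $\mathbb R^d$. The biconjugate $f^{**}$ agrees with $f$ on $K$. The subdifferential $\partial f^*(p)$ is the set of $t\in\overline K$ with $f^{**}(t)=p\cdot t-f^*(p)$. Subdifferentials of finite convex functions on $\mathbb R^d$ add. See Rockafellar (1970).

(F2) For a finite convex $\phi$ on $\mathbb R^d$ and a Borel set $P$, let $\partial\phi(P)=\bigcup_{p\in P}\partial\phi(p)$. The Monge--Amp\`ere measure $|\partial\phi(P)|$ is superadditive in $\phi$ and homogeneous of degree $d$ (Figalli, 2017, Chapter 2). That is, for $0<r<1$,
\begin{equation}
\big|\partial\big((1-r)\phi_0+r\phi_1\big)(P)\big|\ge(1-r)^d|\partial\phi_0(P)|+r^d|\partial\phi_1(P)| . \label{MA}
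\end{equation}
Interpolation of this kind is familiar from McCann (1997).

(F3) Let $f_k$ be convex on an open ball, with $\lim_{M\to\infty}\limsup_k|\{|f_k|>M\}|=0$. Then the sequence is locally bounded, and so a subsequence converges locally uniformly. Indeed, given a compact subset, take $M$ and $k$ large. For each $t$ in it there is a $v$ such that $|f_k|\le M$ at $t-v$, $t+v$ and $t+2v$. Convexity then gives $-3M\le f_k(t)\le M$.

\begin{lemma}\label{raise}
Let $T$ and $\mu$ be convex on $K$, and put $m=\mu-T$. For $s>0$ let $U_s$ be the greatest convex minorant on $K$ of $T+\min(s,m_+)$, so that $0\le U_s-T\le\min(s,m_+)$. If $w$ is continuous, non-decreasing and zero on $(-\infty,0]$, then
\[
\lim_{s\downarrow0}\int w(m)\,\frac{U_s-T}{s}\ \ge\ \frac1{d+1}\int w(m).
\]
\end{lemma}

\noindent\textbf{Proof.} For $s<s'$, the function $T+(s/s')(U_{s'}-T)$ is a convex minorant of $T+\min(s,m_+)$. Hence, as $s\downarrow0$, the quotient $(U_s-T)/s$ increases to a limit $k_\mu$. This limit takes values in $[0,1]$ and vanishes outside $E=\{m>0\}$. We first show that
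\begin{equation}
|\{k_\mu\ge r\}|\ge(1-r)^d|E|,\qquad0<r<1. \label{level}
\end{equation}

Let $f=\max(T,\mu)$, so that $f^*\le T^*$. Consider the open set $P=\{f^*<T^*\}$. If $t\in E$ and $p\in\partial f(t)$, then
\[
f^*(p)=p\cdot t-f(t)<p\cdot t-T(t)\le T^*(p).
\]
Therefore $E\subset\partial f^*(P)$. Put $\phi=(1-r)f^*+rT^*$. The set $\partial\phi(P)$ lies in $\overline K$, and by (\ref{MA}) its measure is at least $(1-r)^d|E|$.

Take $p\in P$ and $t\in K\cap\partial\phi(p)$. Let $\delta=T^*(p)-f^*(p)>0$ and $\ell(v)=p\cdot v-f^*(p)$. Then $\ell\le f$ and $\ell\le T+\delta$ on $K$. Since $\phi\le T^*$, we also have
\[
\ell(t)-r\delta=p\cdot t-\phi(p)=\phi^*(t)\ge T(t).
\]
For $s\le\delta$, the convex function $T+(s/\delta)(\ell-T)$ therefore lies below $\min(f,T+s)=T+\min(s,m_+)$. Its value at $t$ is at least $T(t)+rs$. Hence $k_\mu(t)\ge r$, and (\ref{level}) follows.

Integrating (\ref{level}) over $r$ gives $\int k_\mu\ge|E|/(d+1)$. Apply this with $\mu-a$ in place of $\mu$, where $a\ge0$. Since $k_{\mu-a}\le k_\mu$ and $k_{\mu-a}$ vanishes outside $\{m>a\}$,
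\[
\int_{\{m>a\}}k_\mu\ge\frac{|\{m>a\}|}{d+1}.
\]
Integration with respect to $dw(a)$ and monotone convergence finish the proof. \hfill$\square$

\medskip
The next perturbation is well known in optimal transport (Gangbo, 1994). It gives first order conditions on the sets where the gradient is constant, as in the ironing conditions of Rochet and Chon\'e (1998).

\begin{lemma}\label{slide}
Let $T$ be convex on $K$, and let $\varphi$ be bounded and continuous on $\mathbb R^d$. There are convex functions $T_s$, $s>0$, such that $|T_s-T|\le s\|\varphi\|_\infty$ and $(T_s-T)/s\to\varphi(\nabla T)$ almost everywhere as $s\downarrow0$.
\end{lemma}

\noindent\textbf{Proof.} Take $T_s(t)=\sup_p\{p\cdot t-T^*(p)+s\varphi(p)\}$. Convexity and the bound are clear. Let $T$ be differentiable at $t\in K$. The function $p\mapsto T(t)-p\cdot t+T^*(p)$ is continuous and non-negative, tends to infinity with $|p|$, and vanishes only at $\nabla T(t)$. So the maximizers in the definition of $T_s(t)$ tend to $\nabla T(t)$, which gives the limit. \hfill$\square$

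\begin{lemma}\label{leaf}
Let $T$ and $\mu$ be convex on $K$, put $e=T-\mu$, and let $b>-c$. There is a closed set $P\subset\mathbb R^d$ such that $L=\{t\in K:\nabla T(t)\text{ exists and lies in }P\}$ contains almost all of $\{e\ge b\}$, and
\[
|L\cap\{e\ge(1-r)b-rc\}|\ge r^d\,|L\cap\{e\ge-c\}|,\qquad0<r<1.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $f_0=\max(T,\mu+b)$, $f_1=\max(T,\mu-c)$ and $P=\{f_0^*=T^*\}$. Since $f_0^*\le f_1^*\le T^*$, the three conjugates agree on $P$.

Let $p=\nabla T(t)$. If $e(t)\ge b$, then $f_0(t)=T(t)$, so $f_0^*(p)\ge p\cdot t-T(t)=T^*(p)$ and $t\in L$. If $t\in L$ and $e(t)\ge-c$, then $f_1(t)=T(t)=p\cdot t-f_1^*(p)$. Hence $L\cap\{e\ge-c\}\subset\partial f_1^*(P)$. By (\ref{MA}), the set $Z=\partial((1-r)f_0^*+rf_1^*)(P)$ has measure at least $r^d|L\cap\{e\ge-c\}|$.

Any $t\in Z\cap K$ can be written as $(1-r)t'+rt''$, with $t'\in\partial f_0^*(p)$, $t''\in\partial f_1^*(p)$ and $p\in P$. Let $\ell(v)=p\cdot v-T^*(p)$. Then $\ell(t')=f_0^{**}(t')$ and $\ell(t'')=f_1^{**}(t'')$. So $\ell\ge T^{**}$ at both points, and
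\[
\ell(t')\ge\mu^{**}(t')+b,\qquad \ell(t'')\ge\mu^{**}(t'')-c .
\]
By convexity, $\ell(t)\ge T(t)$ and $\ell(t)\ge\mu(t)+(1-r)b-rc$. As $\ell\le T$, we get $\ell(t)=T(t)$ and $p\in\partial T(t)$. Thus almost every point of $Z$ belongs to $L\cap\{e\ge(1-r)b-rc\}$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}\label{pf1}

Put $m=\mu-T$. Recall that $\rho$ is $1$-Lipschitz and that $R''$ is bounded. So (\ref{fit}) implies, for every convex $f$ with $f-T$ bounded,
\begin{equation}
\int\Psi(m)(f-T)\,dH\le\eta\|f-T\|_\infty+O(\|f-T\|_\infty^2). \label{VI}
\end{equation}
Let $I_1$ and $I_2$ be the two integrals in (\ref{two}), so that $\int\Psi(m)\,dH=I_1-I_2$. Since $U_s=T$ where $m\le0$, Lemma \ref{raise} with $w=\Psi_+$ and A3 give
\begin{equation}
\int\Psi(m)(U_s-T)\,dH\ge sI_1/D-o(s). \label{gain}
\end{equation}

Take $f=U_s$ in (\ref{VI}), divide by $s$, and let $s\downarrow0$. This gives $I_1\le D\eta$.

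Next take $f=U_{Ds}-s$. Since $D\ge2$, we have $\|f-T\|_\infty\le(D-1)s$. By (\ref{gain}), the left side of (\ref{VI}) is at least
\[
sI_1-s(I_1-I_2)-o(s)=sI_2-o(s).
\]
Hence $I_2\le(D-1)\eta$. Adding the two bounds gives (\ref{area}). The assertion about the constant is proved at the end of Section \ref{pfBP}.

For Remark 1 it suffices to check that $U_s$ inherits the monotonicity of $F=\min(T+s,\max(T,\mu))$. After reflections and rescaling, $K=(0,1)^d$ and $F$ is non-decreasing in the coordinate considered. Let the linear map $A$ multiply that coordinate by a number in $(0,1)$. Then $U_s\circ A$ is convex and $U_s\circ A\le F\circ A\le F$. Hence $U_s\circ A\le U_s$, as required.

\subsection{Proof of Theorem \ref{opt}}

By A2, the total variation distance between $G$ and its translate by $a$ is $2G(|a|/2)-1$. By Theorem \ref{main}, the total variation distance $v$ between $\Lambda_T$ and $\Lambda_\mu$ satisfies
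\[
v=\int\big[2G(|T-\mu|/2)-1\big]\,dH\le\gamma(2D-1)\eta=\frac{\varepsilon'}{1-\varepsilon'} .
\]
The measure $(1-\varepsilon')\max(\Lambda_T,\Lambda_\mu)$ has mass $(1-\varepsilon')(1+v)\le1$. Any probability measure above it belongs to both $\mathcal V_{\varepsilon'}(\mu)$ and $\mathcal V_{\varepsilon'}(T)$.

\subsection{Proof of Theorem \ref{unif}}

Since $Q$ has $t$-marginal $H$, inequality (\ref{VI}) holds with $\eta\int|f-T|\,dH$ in place of $\eta\|f-T\|_\infty$. Take for $f$ the function $U_s$ built from $T$ and $\mu-a$. Then
\[
\int(\Psi(m)-\eta)(U_s-T)\,dH\le O(s^2).
\]
Lemma \ref{raise} with $w(v)=(\Psi(v+a)-\eta)_+$ yields $\int(\Psi(m)-\eta)_+=0$. By continuity, $e=T-\mu\ge-a$ on $K$.

Let $b'>b$, and take $P$ and $L$ from Lemma \ref{leaf} with levels $b'$ and $c=a$. Choose continuous $\varphi_j$, with values in $[0,1]$, which decrease to the indicator of $P$. Using the functions $T_s$ of Lemma \ref{slide} for $\varphi=-\varphi_j$, and letting $s\downarrow0$ and then $j\to\infty$, we obtain
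\[
\int_L\Psi(e)\le\eta|L| .
\]
On the other hand, Lemma \ref{leaf} and the monotonicity of $\Psi$ give
\[
\int_L\Psi(e)\ge|L|\,d\int_0^1\Psi\big((1-r)b'-ra\big)r^{d-1}dr .
\]
The factor multiplying $|L|$ here exceeds $\eta$. So $|L|=0$, and $e\le b'$ on $K$. Now let $b'\downarrow b$.

As $\varepsilon\to0$, both $a$ and $b$ tend to zero. Linearizing $\Psi$ at zero in their definitions gives $(b-da)/(d+1)=a+o(a+b)$. Hence $b/a\to2d+1$.

\subsection{Proof of Theorem \ref{ls}}

Write $T=\Pi y$, $\nu=y-\mu$, $e=T-\mu$ and $m=-e$. For every convex $f\in L^2(K)$,
\begin{equation}
\int(\nu+m)(f-T)\le0. \label{proj}
\end{equation}
Let $a\ge0$, and take for $f$ the function $U_s$ built from $T$ and $\mu-a$. Then
\[
\int(m-a)_+\frac{U_s-T}s\le\int(-\nu-a)\frac{U_s-T}s\le\int(-\nu-a)_+ .
\]
Lemma \ref{raise} gives
\begin{equation}
\int(m-a)_+\le(d+1)\int(-\nu-a)_+ . \label{low}
\end{equation}
The choices $f=T\pm1$ show that $\int e=\int\nu$. By (\ref{low}) with $a=0$,
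\[
\int|e|=\int\nu+2\int m_+\le\int\nu_++(2d+1)\int(-\nu)_+ .
\]
This is the case $p=1$.

Now let $a,c>0$ and $b=(d+1)a+dc$. Take $L$ from Lemma \ref{leaf}, and put $L'=L\cap\{e\ge-c\}$. By (\ref{proj}) and Lemma \ref{slide}, applied to $\pm\varphi_j$ with $\varphi_j$ as in the previous proof, $\int_Le=\int_L\nu$. Integrating the inequality of Lemma \ref{leaf} over $r$ gives
\[
\int_{L'}\big(\min(e,b)+c\big)\ge\frac{b+c}{d+1}|L'|=(a+c)|L'| .
\]
Since $L'$ contains almost all of $\{e\ge b\}$, we deduce that
\begin{align}
\int(e-b)_+&\le\int_{L'}(e-a)=\int_L(\nu-a)+\int_{L\setminus L'}(m+a)\nonumber\\
&\le\int(\nu-a)_++\int_{\{m>c\}}(m+a). \label{high}
\end{align}

For $p=\infty$, take $a=c=\|\nu\|_\infty$, which we may assume positive and finite. Then (\ref{low}) gives $m\le a$, and (\ref{high}) gives $e\le(2d+1)a$.

For $1<p<\infty$, take $c=2a$, so that $b=(3d+1)a$. On $\{m>2a\}$ we have $m+a\le3(m-a)$. With $C=4(d+1)$, inequalities (\ref{low}) and (\ref{high}) yield
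\[
\int(|e|/C-a)_+\le\int(|\nu|-a)_+\qquad\text{for all }a>0 .
\]
Multiply by $p(p-1)a^{p-2}$ and integrate over $a$. The result is $\|e/C\|_p^p\le\|\nu\|_p^p$.

\subsection{Proof of Theorem \ref{IF}}

Let $\beta=1$ in part (i) and $\beta=|\psi_0|$ in part (ii). Define $\tau$ by
\begin{equation}
\Psi'(0)h(t_0)(\det\Sigma)^{-1/2}\tau^{d+2}=\beta\eta . \label{tau}
\end{equation}
For a function $f$ on $K$ put $\tilde f(y)=\tau^{-2}(f-\ell)(t_0+\tau\Sigma^{-1/2}y)$. As $\varepsilon\to0$, the domains of these functions exhaust $\mathbb R^d$, and $\tilde\mu\to q$ locally uniformly, where $q(y)=|y|^2/2$.

By Theorem \ref{main}, $H\{|T-\mu|>\tau^2M\}\le(2D-1)\eta/\Psi(\tau^2M)$. So along any sequence of M-fits with $\varepsilon\to0$,
\[
\limsup|\{|\tilde T-\tilde\mu|>M\}|\le C/M,
\]
where $C$ does not depend on $M$. By (F3), the functions $\tilde T$ are locally bounded. Since $T(t_0)-\mu(t_0)=\tau^2\tilde T(0)$, this proves (i).

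For (ii), consider on convex functions on $\mathbb R^d$ the functional
\[
J_\pm(f)=\frac12\int(f-q)^2\mp f(0).
\]
We first find its minimizer $f_\pm$, and then show that $\tilde T_\varepsilon\to f_\pm$.

\emph{A high outlier.} Let $f_+=\max(q,b)$, where $b>0$ is fixed by
\[
\int(b-q)_+=\frac{v_d(2b)^{(d+2)/2}}{d+2}=1 .
\]
Then $f_+(0)^{(d+2)/2}=c_d^+$. The function $f_+-q$ is a probability density with mean zero, and $f_+=b$ on its support. By Jensen's inequality, $\int(f_+-q)(f-f_+)\ge(f-f_+)(0)$ for every convex $f$.

\emph{A low outlier.} Let $r_1=r_2(d+1)/(d+3)$, and define the cone
\[
F(y)=\tfrac12(r_1+r_2)|y|-\tfrac12r_1r_2 .
\]
Let $f_-$ equal $F$ for $|y|\le r_2$ and $q$ elsewhere. It is convex. For $r=|y|\le r_2$, the difference $q-f_-$ equals $k(r)=(r-r_1)(r-r_2)/2$. Direct integration gives
\[
\int_0^{r_2}k(r)r^d\,dr=0,\qquad\int(q-f_-)=\frac{v_d\,r_2^{d+2}}{(d+1)(d+2)(d+3)} .
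\]
Fix $r_2$ so that the second integral equals $1$. Then $|f_-(0)|^{(d+2)/2}=c_d^-$.

If $f$ is convex, then $w=f-f_-$ is convex on the segment $0\le r\le r_2$ of each ray from the origin. Let $\bar w$ be the affine function of $r$ that agrees with $w$ at $0$ and $r_1$. Then $k(w-\bar w)\le0$, and so
\[
\int_0^{r_2}kw\,r^{d-1}dr\le\int_0^{r_2}k\bar w\,r^{d-1}dr=w(0)\int_0^{r_2}k\,r^{d-1}dr .
\]
Integration over the rays gives $\int(q-f_-)(f-f_-)\le(f-f_-)(0)$.

Expanding the square, we conclude in both cases that
\begin{equation}
J_\pm(f)\ge J_\pm(f_\pm)+\frac12\int(f-f_\pm)^2\qquad\text{for every convex }f. \label{quad}
\end{equation}

\emph{Passage to the limit.} The fit $T_\varepsilon$ minimizes $J_\varepsilon(f)=(J(f)-J(\mu))/(\beta\eta\tau^2)$. By (\ref{tau}), as long as $\tilde f(0)$ stays bounded,
\[
J_\varepsilon(f)=\int\frac{R(\tau^2(\tilde f-\tilde\mu))}{\Psi'(0)\tau^4}\,
\frac{h(t_0+\tau\Sigma^{-1/2}y)}{h(t_0)}\,dy\mp\tilde f(0)+o(1).
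\]
Suppose that $\tilde T_\varepsilon\to f$ locally uniformly along a subsequence. Since $R\ge0$ and $R(a)\sim\Psi'(0)a^2/2$ at zero, Fatou's lemma gives $J_\pm(f)\le\liminf J_\varepsilon(T_\varepsilon)$.

We now construct competitors $f_\varepsilon\in\mathcal C$. For a high outlier take $\tilde f_\varepsilon=\max(\tilde\mu,b)$. For a low outlier take $\tilde f_\varepsilon=F$ on $|y|\le(r_1+r_2)/2$, and $\tilde f_\varepsilon=\max(F,\tilde\mu)$ elsewhere. For small $\varepsilon$ we have $F>\tilde\mu$ near the dividing sphere. So this function is locally convex, and hence convex.

In both cases, convexity of $\tilde\mu$ along rays shows that $\tilde f_\varepsilon=\tilde\mu$ outside a fixed ball when $\varepsilon$ is small. On that ball $\tilde f_\varepsilon\to f_\pm$ uniformly. Therefore
\[
J_\varepsilon(T_\varepsilon)\le J_\varepsilon(f_\varepsilon)\to J_\pm(f_\pm).
\]
By (\ref{quad}), $f=f_\pm$. Hence $\tilde T_\varepsilon(0)\to f_\pm(0)$, and (\ref{IFeq}) follows from (\ref{tau}).

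\subsection{Proof of Theorem \ref{BP}}\label{pfBP}

Put $\eta_d=2^{1/(d+1)}-1$ and $\alpha=\alpha(t_0)$. We must show that the critical value of $\eta$ is $\min(\alpha,\eta_d)$.

For $v\in K$, let $r_v(t)=\inf\{r>0:t-v\in r(K-v)\}$. This function is convex. Under $H$ it has density $d\,r^{d-1}$ on $(0,1)$, and it is independent of the direction of $t-v$. For $1/2\le\theta\le1$,
\begin{equation}
\int\min\Big(1,\Big|\frac{r_v}\theta-1\Big|\Big)dH=\int\Big|\frac{r_v}\theta-1\Big|\,dH
=\frac{d}{(d+1)\theta}+\frac{2\theta^d}{d+1}-1 . \label{cone}
\end{equation}
The minimum of this expression is $\eta_d$, attained at $\theta_d=2^{-1/(d+1)}$. For $\theta<1/2$, the left side of (\ref{cone}) is a weighted mean of $1$ and of its value at $\theta=1/2$. So it is again at least $\eta_d$.

Let $Y$ be convex with $Y(v)=-1$. On each ray from $v$ we have $|Y|\ge|r_v/\theta-1|$, where $\theta$ is the value of $r_v$ at the zero of $Y$, or $\theta=1$ if there is no zero. Hence
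\begin{equation}
\int\min(1,|Y|)\,dH\ge\eta_d . \label{Y}
\end{equation}
By rescaling and passing to the limit, (\ref{Y}) also holds when $\inf_KY=-1$.

\emph{The fits are uniformly bounded below if $\eta<\eta_d$.} Suppose that $M=-\inf_KT\to\infty$ along a sequence of M-fits. Let $w=\max(-T/M,-1)$, so that $|w|=\min(1,|T/M|)$. For $s<M$, the function $T+sw=\max((1-s/M)T,\,T-s)$ is convex. So (\ref{VI}) gives $\int\Psi(\mu-T)w\,dH\le\eta$.

Fix $\delta>0$. Where $|T|\ge\delta M$ and $|\mu|\le\delta M/2$, the integrand is at least $\Psi(\delta M/2)|w|$. Where $|T|<\delta M$, it is at least $|w|-2\delta$. The remaining set has probability tending to zero. By (\ref{Y}), $\eta\ge\eta_d-2\delta$. This is a contradiction for small $\delta$.

\emph{The values $T(t_0)$ are bounded above if also $\eta<\alpha$.} Below, $C$ denotes constants that do not depend on $T$. We know that $T\ge-C$. Taking $f=T-s$ in (\ref{VI}) gives $\int\Psi(T-\mu)\,dH\le\eta<1$, and so $\inf_KT\le C$.

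Suppose that $T(t_0)\to\infty$ along a sequence. By convexity, $T\ge T(t_0)$ on $W\cap K$ for some closed halfspace $W$ containing $t_0$, and $H(W)\ge\alpha$. Almost everywhere on $W\cap K$,
\[
|\nabla T|\ge2M,\qquad\text{where } M=\frac{T(t_0)-C}{2\operatorname{diam}K}\to\infty .
\]
Let $\chi$ be continuous with values in $[0,1]$, equal to $0$ for $|p|\le M$ and to $1$ for $|p|\ge2M$. Lemma \ref{slide} with $\varphi=-\chi$ and (\ref{VI}) give
\[
\eta\ge\int\Psi(T-\mu)\chi(\nabla T)\,dH\ge\alpha-o(1)-H\{T<\mu,\ |\nabla T|>M\}.
\]
A convex function of one variable with values in $[-C,N]$ has variation at most $2(N+C)$. Integrating along lines parallel to the axes, we get $\int_{\{T\le N\}}|\nabla T|\,dH\le C(N+1)$ for $N\ge1$. The last probability is therefore at most $H\{\mu>N\}+C(N+1)/M$. This tends to zero for $N=\sqrt M$. Thus $\eta\ge\alpha$, a contradiction.

\emph{Breakdown occurs if $\eta>\alpha$.} Choose an affine $\ell$ with $\ell(t_0)>0$ such that $W=\{\ell>0\}$ satisfies $c=\eta/H(W)>1$. Let $\nu=\mu+M\ell_+$. Let $Q$ be the law of $(t,\nu(t))$, where $t$ is drawn from $H$ conditioned on $W$. Then $J(\nu)\le M\int\ell_+dH$.

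For each $\delta\in(0,1)$, both $R(a)$ and $\rho(a)$ are at least $(1-\delta)|a|-C_\delta$. By the triangle inequality, a minimizer $T$ of $J$ satisfies
\[
J(T)\ge(1-\delta)\Big[M\int\ell_+dH+\min(1,c-1)\int|T-\nu|\,dH\Big]-(1+\eta)C_\delta .
\]
As $J(T)\le J(\nu)$ and $\delta$ is arbitrary, $T/M\to\ell_+$ in $L^1$ when $M\to\infty$. By (F3) the convergence is also pointwise. Hence $T(t_0)\to\infty$.

\emph{Breakdown occurs if $\eta>\eta_d$.} Let $Q$ be the point mass at $(t_0,-M)$. Compare a minimizer $T$ of $J$ with $f=M(r_{t_0}/\theta_d-1)$. By (\ref{cone}),
\[
\eta\,\rho(M+T(t_0))\le J(T)\le J(f)\le\eta_dM+\int|\mu|\,dH .
\]
Hence $T(t_0)\to-\infty$ as $M\to\infty$. This proves Theorem \ref{BP}.

\emph{The constant in Theorem \ref{main}.} In the last example put $M'=-T(t_0)$, and fix $N<M'$. Suppose that $|T|\le N$ at two points of a ray from $t_0$, where $r_{t_0}$ takes the values $r<r'$. Convexity gives $r/r'\ge(M'-N)/(M'+N)$. Therefore $H\{|T|\le N\}\to0$ for each $N$, and $\int|\Psi(T-\mu)|\,dH\to1$. This holds for every $\eta>\eta_d$, so the constant in (\ref{area}) cannot be smaller than $1/\eta_d$.

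\subsection{Proof of Theorem \ref{fs}}

Let $\mathrm P_n$ be the empirical distribution of the unaltered sample, and let $\mathrm P=\Lambda_\mu$. Put $\ell_f(t,x)=\rho(x-f(t))-\rho(x-\mu(t))$, so that $\mathrm P\ell_f=\int R(f-\mu)\,dH$. Suppose that the observations with $j\in I$ are replaced by $(t_j',x_j')$. Define
\[
A(f)=\frac1n\sum_{j\in I}\big[\rho(x_j'-f(t_j'))+\psi_jf(t_j)\big],\qquad\psi_j=\psi(x_j-\hat\mu_n(t_j)).
\]
The functional $A$ is convex and $2\varepsilon$-Lipschitz for the supremum norm. Each function $a\mapsto\rho(x_j-a)+\psi_ja$ is minimized at $\hat\mu_n(t_j)$. Adding these functions, for $j\in I$, to the altered criterion shows that $\hat\mu_n$ minimizes $\mathrm P_n\ell_f+A(f)$ over $\mathcal C_B$. Let $T$ minimize $\mathrm P\ell_f+A(f)$ over $\mathcal C_B$; it exists by (F3). We bound $T-\mu$ and $\hat\mu_n-T$ separately.

\emph{The bias.} Inequality (\ref{VI}) holds for $T$, with $\eta=2\varepsilon$ and $f\in\mathcal C_B$. The competitor $U_s$ belongs to $\mathcal C_B$. Replace the second competitor of Section \ref{pf1} by $\max(U_{Ds}-s,-B)$. This raises it by at most $s$, and only where $\mu-T>-s$. So the left side of (\ref{VI}) decreases by at most $s\Psi(s)=o(s)$, and the bound on $\|f-T\|_\infty$ still holds. The proof of Theorem \ref{main} now gives
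\begin{equation}
\lambda\int|T-\mu|\,dH\le\int|\Psi(T-\mu)|\,dH\le2(2D-1)\varepsilon . \label{fsbias}
\end{equation}

\emph{The random error.} Let $\|\cdot\|$ be the norm of $L^2(H)$, and put
\[
Z(r)=\sup\{(\mathrm P_n-\mathrm P)(\ell_f-\ell_{f'}):\ f,f'\in\mathcal C_B,\ \|f-f'\|\le r\}.
\]
This variable does not depend on the replacement. Suppose that $\|\hat\mu_n-T\|>r$. Let $f$ be the point at distance $r$ from $T$ on the segment joining $T$ to $\hat\mu_n$. By convexity of the empirical criterion and strong convexity of the population criterion,
\[
\mathrm P_n\ell_f+A(f)\le\mathrm P_n\ell_T+A(T),\qquad
\mathrm P\ell_f+A(f)\ge\mathrm P\ell_T+A(T)+\frac{\lambda r^2}2 .
\]
Hence $Z(r)\ge\lambda r^2/2$.

We use two published results. First, on a convex polytope the $L^2$ bracketing entropy of $\mathcal C_B$ at radius $v$ is at most $Cv^{-d/2}$ (Gao and Wellner, 2017). Since $\rho$ is Lipschitz, a bound of the same form holds for the functions $\ell_f-\ell_{f'}$. These are bounded by $2B$ and have $L^2(\mathrm P)$ norm at most $\|f-f'\|$.

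Second, let a pointwise separable class of functions be bounded by $M$, with $L^2(\mathrm P)$ norms at most $r$ and bracketing entropy at most $\mathcal H(v)$. Then the expected supremum of $\mathrm P_n-\mathrm P$ over the class is at most a universal constant times
\[
n^{-1/2}\int_0^r\sqrt{\min(\mathcal H(v),n)}\,dv+\frac{(M+r)\mathcal H(r)}n
\]
(Massart, 2007, Theorem 6.8).

For $r\le2B$ these results give $\mathrm EZ(r)\le C(\xi+r^{-d/2}/n)$. Here $\xi=n^{-1/2}r^{1-d/4}$ for $d\le3$, $\xi=n^{-1/2}\log n$ for $d=4$, and $\xi=n^{-2/d}$ for $d\ge5$. At $r=zr_n$ we obtain $\mathrm EZ(r)\le Cr^2/z$ in each case.

By Markov's inequality, with probability at least $1-C/z$ we have $\|\hat\mu_n-T\|\le zr_n$ for all replacements. If $zr_n>2B$ this holds trivially. Together with (\ref{fsbias}), this proves the theorem.

\bigskip
\noindent{\Large\textbf{References}}
\bigskip

\noindent \'Alvarez, E.E. and Yohai, V.J. (2012). M-estimators for isotonic regression. \emph{J. Statist. Plann. Inference}, \textbf{142}, 2351--2368. arXiv:1105.5065.

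\noindent Blanchet, J., Glynn, P.W., Yan, J. and Zhou, Z. (2019). Multivariate distributionally robust convex regression under absolute error loss. \emph{Advances in Neural Information Processing Systems}, \textbf{32}.

\noindent Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electron. J. Statist.}, \textbf{10}, 3752--3774.

\noindent Donoho, D.L. and Liu, R.C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.}, \textbf{16}, 552--586.

\noindent D\"umbgen, L., Rufibach, K. and Wellner, J.A. (2007). Marshall's lemma for convex density estimation. \emph{IMS Lecture Notes Monogr. Ser.}, \textbf{55}, 101--107.

\noindent Figalli, A. (2017). \emph{The Monge--Amp\`ere Equation and Its Applications}. European Mathematical Society, Z\"urich.

\noindent Gangbo, W. (1994). An elementary proof of the polar factorization of vector-valued functions. \emph{Arch. Rational Mech. Anal.}, \textbf{128}, 381--399.

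\noindent Gao, F. and Wellner, J.A. (2017). Entropy of convex functions on $\mathbb R^d$. \emph{Constr. Approx.}, \textbf{46}, 565--592.

\noindent Han, Q. and Wellner, J.A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

\noindent He, X. and Simpson, D.G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.}, \textbf{21}, 314--337.

\noindent Hildreth, C. (1954). Point estimates of ordinates of concave functions. \emph{J. Amer. Statist. Assoc.}, \textbf{49}, 598--619.

\noindent Huber, P.J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, \textbf{35}, 73--101.

\noindent Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. \emph{Ann. Statist.}, \textbf{52}, 2791--2815.

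\noindent Luo, Y. and Lim, E. (2016). On consistency of absolute deviations estimators of convex functions. \emph{Int. J. Stat. Probab.}, \textbf{5}.

\noindent Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer, Berlin.

\noindent McCann, R.J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.}, \textbf{128}, 153--179.

\noindent Oswald, P. (2008). A counterexample concerning the $L_2$-projector onto linear spline spaces. \emph{Math. Comp.}, \textbf{77}, 221--226.

\noindent \emph{Risk and bias of least squares in convex and Lipschitz regression} (2026). arXiv:2612.35456.

\noindent Robertson, T., Wright, F.T. and Dykstra, R.L. (1988). \emph{Order Restricted Statistical Inference}. Wiley, New York.

\noindent Rochet, J.-C. and Chon\'e, P. (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica}, \textbf{66}, 783--826.

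\noindent Rockafellar, R.T. (1970). \emph{Convex Analysis}. Princeton University Press.

\noindent Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. \emph{Ann. Statist.}, \textbf{39}, 1633--1657.

\noindent Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, \textbf{10}, 1040--1053.

\noindent Wang, X. and Shen, J. (2013). Uniform convergence and rate adaptive estimation of convex functions via constrained optimization. \emph{SIAM J. Control Optim.}, \textbf{51}, 2753--2787.

\end{document}
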